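# Three integer variables make the existence of Nash equilibria $\Sigma_2^p$-hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carvalho, Lodi and Pedroso showed that the existence of equilibria in integer programming games is a $\Sigma_2^p$-hard question, using games whose number of variables grows with the input. We prove that three integer variables suffice. Deciding the existence of a pure equilibrium is $\Sigma_2^p$-complete for two-player zero-sum games with three variables in total, box constraints and a polynomial payoff of degree four. For bounded, purely integer games with polynomial payoffs in fixed dimension, neither the number of variables nor the degree can be lowered unless $NP=\Sigma_2^p$. For mixed equilibria of two-player general-sum quartic games, we obtain $\Sigma_2^p$-hardness with three variables, two of them unbounded. We also classify the pure problem on bounded games as polynomial, $NP$-complete or $\Sigma_2^p$-complete for every fixed number of players, bound on the variables per player, and degree. The same classification holds for mixed equilibria of two-player games in which each player has one additional unbounded variable that enters only her own payoff, linearly.

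**Keywords:** Integer programming games; Nash equilibria; Fixed dimension; Polynomial hierarchy.

## 1 Introduction

In an *integer programming game* (IPG), each player solves an integer program whose objective depends on the choices of the others. Carvalho, Lodi and Pedroso [4] located the existence problem for *Nash equilibria* (NE) of these games at the second level of the polynomial hierarchy. Integer linear programming becomes easy when the number of variables is fixed, so one may hope that games with few variables become easier as well.

We determine when this happens for polynomial payoffs. First, we show that the pure problem is $\Sigma_2^p$-complete for zero-sum quartic games with three bounded variables (Theorem 1). Second, the mixed problem for quartic games is $\Sigma_2^p$-hard with three variables, two of them unbounded, and $\Sigma_2^p$-complete on a class with four variables (Theorem 2). Third, we establish the following classification (Theorem 3), where $n$ bounds the number of bounded variables per player and $d$ bounds the degree.

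| | $d=1$ | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|---|
| $n=1$ | $P$ | $P$ | $NP$-complete | $NP$-complete |
| $n\ge2$ | $P$ | $NP$-complete | $NP$-complete | $\Sigma_2^p$-complete |

*Table 1: Existence of a pure NE in $\mathcal G(m,n,d)$, for fixed $m\ge2$, and of a NE in $\mathcal G^+(n,d)$.*

Section 1.1 defines these two classes, and Section 1.2 illustrates them. Section 2 discusses earlier work. Section 3 contains the results and their proofs, and Section 4 lists open questions.

### 1.1 Definitions and notation

Player $p\in\{1,\dots,m\}$ selects $x^p$ from a set $X^p$ of integer vectors in order to maximize her payoff $\Pi^p(x^p,x^{-p})$, where $x^{-p}$ collects the other players' choices. Her *cost* is $-\Pi^p$. A profile $\sigma$ of independent probability distributions on the sets $X^p$ is a NE if
$$\Pi^p(\sigma)\ge \Pi^p(x^p,\sigma^{-p})\qquad\text{for all }p\text{ and all }x^p\in X^p,$$
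where all these expected payoffs must exist and be finite. Every strategy in the support of a NE is then a best response. A NE is *pure* if all supports are singletons.

The class $\mathcal G(m,n,d)$ consists of the $m$-player games such that:

- $X^p$ is the set of integer points of a rational polytope in $\mathbb R^{n_p}$, given by inequalities, with $n_p\le n$;
- $\Pi^p$ is a rational polynomial of total degree at most $d$ in the variables of all players.

The positive integers $m,n,d$ are constants, and all data are written in binary. We allow negative values of the variables, since a translation removes them.

Games in this class are finite, so they have a NE whenever the strategy sets are nonempty [15]. To make the mixed problem meaningful, we add unbounded variables of the kind used in [4]. A game in $\mathcal G^+(n,d)$ is obtained from a *base game* in $\mathcal G(2,n,d)$ by giving each player $p$ one more variable $w^p\in\mathbb N=\{0,1,\dots\}$ and adding $w^p\gamma^p(x^1,x^2)$ to her payoff. Here $\gamma^p$ is a rational polynomial of degree at most $d-1$. If $\gamma^p=0$, we omit $w^p$. A NE $\sigma$ of the base game is *admissible* if $\gamma^p(x^p,\sigma^{-p})\le0$ for both players $p$ and all $x^p\in X^p$.

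We use two classical theorems.

- **Lenstra [13].** Feasibility of a rational mixed-integer linear system with a fixed number of integer variables can be decided in polynomial time.
- **Doignon [9].** If finitely many convex sets in $\mathbb R^n$ have no common integer point, then some subfamily of at most $2^n$ of them has none.

By the first, we can detect empty strategy sets, and we assume from now on that there are none.

### 1.2 Examples

**Cournot competition with indivisible goods.** Let $m$ firms choose bounded integer quantities of one good, with a price that is affine in the total supply. With quadratic production costs the game lies in $\mathcal G(m,1,2)$, and with cubic costs it lies in $\mathcal G(m,1,3)$. With two goods, linear capacity constraints and quadratic costs, it lies in $\mathcal G(m,2,2)$.

**Matching pennies with an unlimited bet.** Let the players choose $x,y\in\{0,1\}$, respectively, with $\Pi^1=-\Pi^2=(2x-1)(2y-1)$. In the only NE, both randomize uniformly. Adding $w^1(3y-1)$ to the first payoff gives a game in $\mathcal G^+(1,2)$. It has no NE, because the bet $w^1$ has positive expected return against uniform play.

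## 2 Literature review

The closest work is [4], which proves $\Sigma_2^p$-hardness of the pure problem for two players with payoffs linear in their own variables. The argument given there for mixed equilibria was incomplete. Carvalho [3] replaced it by a reduction from Subset-Sum-Interval; see also [5]. Dragotto and Scatamacchia [10] proved $\Sigma_2^p$-completeness of the pure problem for knapsack games. All these reductions use a growing number of variables. From [3, 4] we borrow the starting problem and the idea of destroying equilibria with an unbounded variable. Our payoffs are nonlinear in the players' own variables. This is needed for Theorem 1 unless $NP=\Sigma_2^p$, since otherwise Lenstra's algorithm would verify pure equilibria.

In fixed dimension, Köppe, Ryan and Queyranne [12] find pure equilibria in polynomial time for a class of piecewise linear payoffs. Sugishita and Carvalho [18] show that bilevel integer linear programming is $\Sigma_2^p$-complete with one upper-level variable, but polynomial when the total number of variables is fixed. Nguyen and Pak [16] reach every level of the polynomial hierarchy with a fixed number of integer variables, using linear constraints and additional quantifier alternations. We know of no earlier $\Sigma_2^p$-hardness result for equilibrium existence in fixed dimension and degree.

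Our arithmetic tool is the encoding of subsets by modular square roots due to Manders and Adleman [14]. Squaring their equation shows that quartic integer minimization in the plane is $NP$-hard [7], whereas the cubic planar problem is polynomial [8]. Ari and Hildebrand [1] and, independently, Wei (see [19]) solve integer quadratic programs over polytopes in polynomial time in every fixed dimension. Our auxiliary Lemma 5 uses the covering approach of [1], the dyadic cells of [6], and certificates based on Doignon's theorem as in [2]. We claim no novelty for these techniques.

## 3 Existence of Nash equilibria

Section 3.1 proves the $\Sigma_2^p$ results. Section 3.2 gives conditions under which the complexity drops, and Section 3.3 shows that it drops no further.

### 3.1 Complexity with three variables

We begin with the upper bound.

**Lemma 1** *A game in $\mathcal G^+(n,d)$ has a NE if and only if its base game has an admissible NE.*

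*Proof.* If $\gamma^p(x^p,\sigma^{-p})>0$ for some $x^p$, then player $p$ has no best response. Otherwise, setting $w^p=0$ never hurts her and does not affect her opponent. □

**Lemma 2** *The existence of a pure NE in $\mathcal G(m,n,d)$, or of a NE in $\mathcal G^+(n,d)$, can be decided by guessing polynomially many bits and then checking a constant number of statements "$f\ge0$ on $X^p$", with $f$ a rational polynomial of degree at most $d$. In particular, both problems belong to $\Sigma_2^p$.*

*Proof.* In the pure case, guess the profile $\hat x$ and use $f=\Pi^p(\hat x)-\Pi^p(\cdot,\hat x^{-p})$.

In the mixed case, take an admissible NE $\sigma$ of the base game. As in [17], Carathéodory's theorem lets us replace each $\sigma^p$ by a distribution with the same moments up to degree $d$, supported on a set $S^p\subseteq\operatorname{supp}\sigma^p$ of at most $\binom{n+d}{d}$ points. For each $p$, consider the probability vectors $\tau^{-p}$ on $S^{-p}$ satisfying
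$$\Pi^p(s,\tau^{-p})-\Pi^p(x,\tau^{-p})\ge0,\qquad -\gamma^p(x,\tau^{-p})\ge0\qquad(s\in S^p,\ x\in X^p).\tag{1}$$
They form a nonempty polytope, each of whose inequalities has polynomial size. Its vertices therefore have polynomial size. Conversely, for any sets $S^p\subseteq X^p$, a pair $(\tau^1,\tau^2)$ satisfying (1) is an admissible NE. So we guess the two sets and the two vectors, and check (1). □

The next lemma is the construction of [14], in the form we need. We write $\theta(I)=\sum_{j\in I}\theta_j$, and similarly $q(I)$.

**Lemma 3** *Given positive integers $q_1,\dots,q_k$ and a power of two $M$, one can compute in polynomial time an odd integer $K>M$ and positive integers $\theta_j\equiv q_j\pmod M$ with the following properties. The sum $H=\theta_1+\dots+\theta_k$ is coprime to $K$, and for integers $v$ with $|v|\le H$,*
$$v^2\equiv H^2\pmod K\iff v=H-2\theta(I)\ \text{ for some }I\subseteq\{1,\dots,k\}.$$

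*Proof.* Let $p_j$ be the $j$-th odd prime, let $K_j$ be its least power exceeding $4kM$, and put $K=\prod_jK_j$. The congruence $tK/K_j\equiv q_j\pmod M$ has two solutions $t\in\{1,\dots,2M\}$. They differ by $M$, so one of them, say $t_j$, is not divisible by $p_j$. Set $\theta_j=t_jK/K_j$.

Then $\theta_j<K/(2k)$, so $2H<K$. Also $p_j\nmid\theta_j$, while $K_j\mid\theta_i$ for $i\ne j$. Hence $p_j\nmid H$. Moreover, $H-2\theta(I)$ is congruent modulo $K_j$ to $-H$ if $j\in I$, and to $H$ otherwise. This proves the implication from right to left.

Suppose that $K\mid(v-H)(v+H)$. As $p_j\nmid 2H$, we have $v\equiv\pm H\pmod{K_j}$ for each $j$. Thus $v\equiv H-2\theta(I)\pmod K$ for some $I$. Both sides lie in $[-H,H]$ and $2H<K$, so they are equal. □

Eggermont and Woeginger [11] proved that the following problem is $\Sigma_2^p$-complete.

> **Subset-Sum-Interval (SSI)**
>
> INSTANCE Positive integers $q_1,\dots,q_k$, $R$ and $r$, with $r\le k$.
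>
> QUESTION Is some integer $S$ with $R\le S<R+2^r$ different from $q(I)$ for every $I\subseteq\{1,\dots,k\}$?

Fix an instance. Put $T=2^r\ge2$ and $S_x=R-1+x$. Call $x\in\{1,\dots,T\}$ a *gap* if $S_x$ is not a subset sum, so that SSI asks whether a gap exists. Let $M$ be the least power of two above $(R+T+\sum_jq_j)^2$, apply Lemma 3, and define
$$N=KM,\qquad g(x,y)=y\big[(K-M)y+MH+K(M-S_x)\big].$$
The polynomial $g$ is quadratic. It is nonnegative and nondecreasing in $y$ for $0\le x\le T$ and $y\ge0$, and it satisfies
$$g(x,0)=0,\qquad g(x,y)-g(x',y)=-Ky\,(x-x').\tag{2}$$
Finally, put $Z=g(0,H)+HT$.

**Lemma 4** *A number $x\in\{1,\dots,T\}$ is a gap if and only if no $y\in\{1,\dots,H\}$ satisfies $N\mid g(x,y)$.*

*Proof.* We have $g\equiv My(H-y)\pmod K$ and $g\equiv Ky(y-S_x)\pmod M$. Since $K$ and $M$ are coprime, $N\mid g$ is equivalent to
$$K\mid y(H-y)\quad\text{and}\quad M\mid y(y-S_x).$$
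By Lemma 3 and the identity $4y(H-y)=H^2-(H-2y)^2$, the first condition says that $y=\theta(I)$ for some $I$. This set is nonempty because $y\ge1$. The second condition then reads $M\mid q(I)(q(I)-S_x)$. The product has absolute value below $M$, so the condition means $q(I)=S_x$. As $S_x\ge1$, excluding the empty set loses nothing. □

**Theorem 1** *Deciding whether a pure NE exists is $\Sigma_2^p$-complete for two-player zero-sum games in which one player picks an integer from an interval, the other picks an integer point from a rectangle, and the payoff is a polynomial of degree at most four.*

*Proof.* Membership follows from Lemma 2. With an instance of SSI we associate the following game.

- Player 1 chooses $x\in\{1,\dots,T\}$.
- Player 2 chooses $y\in\{0,\dots,H\}$ and $z\in\{0,\dots,Z\}$.
- Player 2 pays player 1 the amount
$$F(x,y,z)=(H+1)\big(g(x,y)-Nz\big)^2-y.$$

Note that $F<0$ exactly when $y\ge1$ and $g(x,y)=Nz$. We show that a pure NE exists if and only if there is a gap.

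*(Proof of if).* Let $x$ be a gap. By Lemma 4, $F(x,y,z)\ge0$ for all $(y,z)$. By (2), $F(x',0,0)=0$ for all $x'$. Hence $(x,(0,0))$ is a NE.

*(Proof of only if).* Suppose that $(x,(y,z))$ is a NE and $x$ is not a gap. By Lemma 4 and the choice of $Z$, player 2 can make $F$ negative. Her best response thus has $y\ge1$ and $g(x,y)=Nz$. For any $x'\ne x$, (2) gives $g(x',y)\ne Nz$, so $F(x',y,z)>0$. Player 1 gains by deviating, a contradiction. □

For mixed equilibria there is a further difficulty: by randomizing, player 1 can prevent player 2 from solving the equation. In the next game, player 1 can use a positive $x$ only if player 2 predicts it with certainty. Predicting a number that is not a gap will be strictly dominated.

**Theorem 2** *Consider the problem of deciding whether a two-player game with polynomial payoffs of degree at most four has a NE.*

*(a) It is $\Sigma_2^p$-hard when the strategy sets are $\{0,\dots,T\}$ and $\mathbb N^2$, with $T$ part of the input.*

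*(b) It is $\Sigma_2^p$-complete on $\mathcal G^+(2,4)$, even with three bounded variables and one unbounded variable in total.*

*Proof.* (a) Given an instance of SSI, put $C=TH^2+H$ and $f(x,y,z)=g(x,y)+N(Hx-z)$.

- Player 1 chooses $x\in\{0,\dots,T\}$ and has cost $c_1=x\big((z-Hx)^2+y\big)$.
- Player 2 chooses $(y,z)\in\mathbb N^2$ and has cost $c_2=Cf(x,y,z)^2+xy(y-H)-y$.

We show that a NE exists if and only if there is a gap.

*(Proof of if).* Let $x$ be a gap. At $(x,(0,Hx))$ both costs vanish. Since $c_1\ge0$ everywhere, player 1 cannot improve. For player 2, consider any $(y,z)$.

- If $y=0$, then $c_2=Cf^2\ge0$.
- If $1\le y\le H$, then $f\ne0$ by Lemma 4, so $c_2\ge C-TH^2-H=0$.
- If $y>H$, then $c_2\ge y\,(x(y-H)-1)\ge0$.

So the profile is a NE.

*(Proof of only if).* Let $\sigma$ be a NE. Against $x=0$, the strategies $y=jN$, $z=g(0,y)/N$ cost player 2 exactly $-jN$, for every $j\in\mathbb N$. She has no best response to $x=0$, so the support of $\sigma^1$ contains some $\hat x\ge1$.

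Player 1 can secure cost $0$ with $x=0$, and $\hat x$ is a best response. Hence $(z-H\hat x)^2+y$ has expectation zero. That is, player 2 plays $(0,H\hat x)$ with probability one.

Suppose that $\hat x$ is not a gap. Choose $\hat y\in\{1,\dots,H\}$ with $N\mid g(\hat x,\hat y)$, and let $\hat z=H\hat x+g(\hat x,\hat y)/N$. By (2), for every $x$,
$$f(x,\hat y,\hat z)=(NH-K\hat y)(x-\hat x),\qquad f(x,0,H\hat x)=NH(x-\hat x).$$
We have $0\le NH-K\hat y\le NH$ and $x\hat y(\hat y-H)-\hat y\le-1$. Therefore
$$c_2(x,\hat y,\hat z)\le c_2(x,0,H\hat x)-1\qquad\text{for all }x\in\{0,\dots,T\}.$$
Player 2 is using a strictly dominated strategy, a contradiction. Thus $\hat x$ is a gap.

(b) Membership follows from Lemma 2. As base game, take the game above restricted to $y\le H$ and $z\le Z$, and set $\gamma^1=0$ and $\gamma^2=1-x$. A NE of the base game is admissible exactly when $\mathbb Ex\ge1$. The NE built from a gap lies in the box and is admissible. Conversely, an admissible NE has some $\hat x\ge1$ in its support. The last two paragraphs of (a) then show that $\hat x$ is a gap, because $(\hat y,\hat z)$ lies in the box. Lemma 1 completes the proof. □

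### 3.2 Conditions for lower complexity

By Lemma 2, both problems belong to $NP$ whenever nonnegativity has short certificates.

**Lemma 5** *Fix $n$ and $d$ with $n=1$ or $d\le3$. Deciding whether a rational polynomial $f$ of degree at most $d$ is nonnegative on the integer points of a rational polytope $P\subseteq\mathbb R^n$ is in $NP$.*

*Proof.* For $n=1$, isolate the real roots of $f$. It suffices to evaluate $f$ at the feasible integers next to them and at the two extreme feasible integers.

Now let $d\le3$, so that $\nabla^2f(x)$ is affine in $x$. Write $P=\{x:Ax\le b\}$ with integer data. We may assume $P\neq\emptyset$, so $A$ has full column rank. A *cell* is a set $C=\{x:l\le Ax\le u\}$, given by $l$ and $u$. Put $C^\pm=\{h:|Ah|\le u-l\}$, with absolute values taken componentwise. This polytope contains $C-C$. Call $y\in C\cap\mathbb Z^n$ *regular* if $h^\top\nabla^2f(y)h\ge0$ for all $h\in C^\pm\cap\mathbb Z^n$.

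We produce cells as follows. Split the range of each row $a_ix$ into polynomially many disjoint intervals, and label each integer point by the intervals containing its row values. Labels are constant on the faces of an arrangement of polynomially many hyperplanes in $\mathbb R^n$, so only polynomially many occur. They can be listed in polynomial time by adding the rows one by one and discarding unrealized partial labels with Lenstra's algorithm. The closures of the intervals of a label define a cell.

*Step 1: regular points of one cell.* To certify that $f\ge0$ at all regular points of $C$, we list at most $2^n$ linear inequalities in $x$ that have no common solution in $C\cap\mathbb Z^n$. Two types are allowed:

1. $h^\top\nabla^2f(x)h\ge0$, where $h\in C^\pm\cap\mathbb Z^n$;
2. $\nabla f(y)^\top(x-y)<0$, where $y$ is regular and $f(y)\ge0$.

If $f\ge0$ at the regular points, such a list exists. Indeed, each irregular integer point of $C$ violates an inequality of type 1, and each regular point violates its own inequality of type 2. Doignon's theorem then applies.

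Conversely, suppose that a list is given and $x$ is regular. Then $x$ satisfies all inequalities of type 1, so $\nabla f(y)^\top(x-y)\ge0$ for some listed $y$. The second derivative of $t\mapsto f(y+t(x-y))$ is affine, and it is nonnegative at $t=0$ and $t=1$. Convexity on $[0,1]$ gives $f(x)\ge f(y)\ge0$.

The list can be checked in polynomial time by Lenstra's algorithm, except for the regularity of the points $y$.

*Step 2: regularity.* We must certify that a quadratic form $Q$ is nonnegative on the integer points of $E=\{h:|Ah|\le e\}$. Put $E_j=2^{-j}E$. Once $2^j>\max_ie_i$, the only integer point of $E_j$ is $0$, and there is nothing to certify.

Suppose that nonnegativity has been certified for $E_{j+1}$. Cover the integer points of $E_j$ by cells, splitting each nondegenerate row range into four intervals of equal length. Each cell $C$ satisfies $C\subseteq E_j$ and $C^\pm=E_{j+1}$. So all its integer points are already known to be regular for $Q$. Step 1, applied to $Q$ in every cell, certifies nonnegativity for $E_j$. After polynomially many rounds we reach $E_0=E$.

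*Step 3: the polytope.* Cover $P\cap\mathbb Z^n$ by cells, splitting the values of each slack $b_i-a_ix$ into $\{0\}$ and the intervals $[2^j,2^{j+1}-1]$ for $j\ge0$. The length of each interval is at most its left endpoint. Hence $x\pm h\in P$ whenever $x\in C$ and $h\in C^\pm$. If $x\in C$ minimizes $f$ on $P\cap\mathbb Z^n$, then
$$h^\top\nabla^2f(x)h=f(x+h)+f(x-h)-2f(x)\ge0$$
for all integer $h\in C^\pm$, so $x$ is regular. It therefore suffices to give the list of Step 1 for every cell, with a certificate from Step 2 for every listed point. □

**Lemma 6** *If $d=1$, or if $n=1$ and $d=2$, then the existence of a pure NE in $\mathcal G(m,n,d)$ and of a NE in $\mathcal G^+(n,d)$ can be decided in polynomial time.*

*Proof.* If $d=1$, best responses in the bounded game do not depend on the opponents, so a pure NE exists. The $\gamma^p$ are constants, and admissibility depends only on their signs.

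Let $n=1$ and $d=2$. A player chooses an integer $x\in[l,u]$, with $l$ and $u$ integers. Up to terms she does not control, her payoff is $\alpha x^2+\beta x$, where $\alpha$ is constant and $\beta$ is affine in the other variables. If $\alpha\le0$, then $x$ is a best response exactly when
$$\big(x=u\ \text{ or }\ \alpha(2x+1)+\beta\le0\big)\quad\text{and}\quad\big(x=l\ \text{ or }\ \alpha(2x-1)+\beta\ge0\big).$$
If $\alpha>0$, the condition is
$$\big(x=l\ \text{ and }\ \alpha(l+u)+\beta\le0\big)\quad\text{or}\quad\big(x=u\ \text{ and }\ \alpha(l+u)+\beta\ge0\big).$$
The pure problem thus reduces to a constant number of integer linear systems in at most $m$ variables.

In the mixed problem, best responses and admissibility depend only on the means $\mu^1,\mu^2$. An admissible NE with these means exists exactly when, for each $p$, there are best responses $x^p_-,x^p_+$ to $\mu^{-p}$ with $x^p_-\le\mu^p\le x^p_+$, and the affine function $\gamma^p(\cdot,\mu^{-p})$ is nonpositive at both ends of $X^p$. This gives a constant number of linear systems with four integer and two real variables. Lenstra's algorithm solves both problems. □

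### 3.3 The remaining cases

It remains to prove $NP$-hardness for $(n,d)=(1,3)$ and $(n,d)=(2,2)$. In both cases best responses are easy to compute, so the hardness has to come from the interaction of the players. We use a form of the problem of Manders and Adleman [14].

> **Quadratic Congruence (QC)**
>
> INSTANCE Positive integers $a$, $b$ and $U$, with $a<b$.
>
> QUESTION Are there integers $u,v$ with $v^2=a+bu$ and $0\le u\le U$?

To see that this form is $NP$-hard, take an instance $q_1,\dots,q_k$ of Partition and apply Lemma 3 with $M>\sum_jq_j$. A partition exists exactly when some $v$ with $|v|\le H$ satisfies $v^2\equiv H^2\pmod K$ and $M\mid v$. These two conditions amount to $v^2\equiv a\pmod b$, where $b=KM^2$, $a\equiv H^2\pmod K$ and $M^2\mid a$. Since $H$ is coprime to $K$, we can take $0<a<b$. Set $U=\lfloor(H^2-a)/b\rfloor$; instances with $U\le0$ can be solved directly.

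**Proposition 1** *The existence of a pure NE in $\mathcal G(2,1,3)$ and the existence of a NE in $\mathcal G^+(1,3)$ are $NP$-hard to decide.*

*Proof.* Given an instance of QC, put $s=\lceil\sqrt a\,\rceil$ and $c=\lfloor\sqrt{a+bU}\rfloor$.

- Player 1 chooses $y\in\{-c,\dots,s\}$ and has payoff $\frac16y(y-1)(2y-1)-(a+bz)y$.
- Player 2 chooses $z\in\{-1,\dots,c^2+s^2\}$ and has payoff $z(2y^2-2a+1)-bz(z+1)$.
- For the game in $\mathcal G^+(1,3)$, set $\gamma^1=-z$ and $\gamma^2=0$. Admissibility means $\mathbb Ez\ge0$.

Increasing one's own variable by one changes the two payoffs by
$$y^2-a-bz\qquad\text{and}\qquad 2(y^2-a)+1-2b(z+1),\tag{3}$$
respectively. In particular, the unique best response to $y$ is $z=\lfloor(y^2-a)/b\rfloor$.

Every pure NE is admissible: the only best response to $z=-1$ is $y=s$, and the best response to $y=s$ is nonnegative. It is therefore enough to show that a solution of QC gives a pure NE, and that an admissible NE gives a solution.

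*(From a solution to an equilibrium).* Let $v^2=a+bu$ with $v>0$ and $0\le u\le U$. Then $s\le v\le c$, and $z=u$ is the best response to $y=-v$. Against $z=u$, the increment $y^2-v^2$ is positive for $y<-v$ and nonpositive for $-v\le y<s$. Hence $(-v,u)$ is a pure NE.

*(From an equilibrium to a solution).* Take an admissible NE. Since $(s-1)^2<a\le a+b\,\mathbb Ez$, player 1 strictly prefers $s-1$ to $s$. Every $y$ in her support therefore satisfies $y<s$ and, by (3), $y^2\le a+b\,\mathbb Ez$.

Let $u$ be the largest point of the support of player 2, so that $u\ge\mathbb Ez\ge0$. Comparing $u$ with $u-1$ gives $\mathbb E[y^2]\ge a+bu-\frac12$. By integrality, some $y$ in the support has $y^2\ge a+bu$, and hence $y^2=a+bu$. As $|y|\ge s$ and $y<s$, we get $-c\le y\le-s$. Thus $u\le U$. □

With quadratic payoffs the increments are linear, so a quadratic equation has to arise differently. We give each player two separate tracks of strategies. The comparison between the best points of her two tracks will be a quadratic inequality.

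**Lemma 7** *Let $\alpha_0,\alpha_1,L$ be positive integers and let $D$ be a power of two. Let $\pi_i=\alpha_io_i/D<0$, with $o_i$ an odd integer, for $i=0,1$. One can compute in polynomial time a rational polygon $P$ and an invertible rational affine map $\psi$ such that $\psi(P\cap\mathbb Z^2)$ lies in $[\pi_0,L]\times[\pi_1,L]$ and consists of:*

- *the main track $\{(\xi,\pi_1):\xi\in\alpha_0\mathbb Z\cap[0,L]\}$;*
- *the side track $\{(\pi_0,\eta):\eta\in\alpha_1\mathbb Z\cap[0,L]\}$;*
- *possibly further points $(\xi,\eta)$, all with $\xi-\pi_0\ge1/D$ and $\eta-\pi_1\ge1/D$.*

*Proof.* Choose an odd $h$ with $ho_1\equiv o_0\pmod D$, and define
$$\psi(i,j)=(\xi,\eta)=\Big(\frac{\alpha_0(Di-hj)}D,\ \frac{\alpha_1(o_1+j)}D\Big).$$
At integer points, $\xi-\pi_0$ and $\eta-\pi_1$ are multiples of $1/D$. We have $\eta=\pi_1$ exactly when $j=0$, and then $\xi$ ranges over $\alpha_0\mathbb Z$. The equation $\xi=\pi_0$ has an integer solution $i$ exactly when $j\equiv-o_1\pmod D$, and then $\eta$ ranges over $\alpha_1\mathbb Z$. Take for $P$ the preimage of the convex hull of $(0,\pi_1)$, $(L,\pi_1)$, $(\pi_0,0)$ and $(\pi_0,L)$. □

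**Proposition 2** *The existence of a pure NE in $\mathcal G(2,2,2)$ and the existence of a NE in $\mathcal G^+(2,2)$ are $NP$-hard to decide.*

*Proof.* Given an instance of QC, put
$$V=a+bU+1,\quad B=8bV,\quad G=B(B+1),\quad L=GU,\quad \ell(t)=a+bt/G.$$
Both strategy sets come from Lemma 7. We describe them in the coordinates $(\xi,\eta)$, which does not affect degrees. Primes refer to player 2. We take $(\alpha_0,\alpha_1)=(B,1)$ and $(\alpha_0',\alpha_1')=(B+1,G)$.

*Choice of the offsets.* Define
$$\lambda(t)=(t-\pi_0)^2-(t-\pi_1)^2,\qquad\lambda'(t)=(t-\pi'_0)^2-(t-\pi'_1)^2.$$
We choose the four offsets to be at most $-1$ and to satisfy, for all $t\in[0,L]$,
$$\big|\lambda(t)-(\ell(t)+\tfrac12)\big|\le\tfrac18,\qquad\big|\lambda'(t)-(1-B^2)(\ell(t)-\tfrac12)\big|\le\tfrac18.\tag{4}$$
Each of the two target functions has the form $\mu(t-t_0)$, with $|\mu|\le b$ and $t_0\le-G/(2b)\le-32b$. It is matched exactly by the offsets $t_0-\mu/4$ and $t_0+\mu/4$, in this order, and both are at most $-2$. Let $\rho$ be $L+1$ plus the largest absolute value of these four numbers, and let $D$ be the least power of two with $D\ge32\rho G$. Round each offset to a nearest odd multiple of the corresponding $\alpha_i/D$ or $\alpha'_i/D$. Each offset moves by at most $G/D\le1$, so $\lambda$ and $\lambda'$ change by at most $4\rho G/D\le\frac18$ on $[0,L]$. This gives (4). All coordinates of all strategies lie in one interval of length $\rho$.

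*The game.* Let $W=3\rho^2$ and $\Lambda=(W+3)\rho^2D^2$.

- Player 1 has cost
$$(\xi'-\xi)^2+(\xi'-\eta)^2+\Lambda(\xi-\pi_0)(\eta-\pi_1)-W(\eta-\pi_1)(\eta'-\pi_1').$$
- Player 2 has cost
$$(\xi-\xi')^2+(\xi-\eta')^2+\Lambda(\xi'-\pi'_0)(\eta'-\pi'_1)-W(\eta-\pi_1)(\xi'-\pi_0').$$
- For the game in $\mathcal G^+(2,2)$, set $\gamma^1=\eta'-\pi_1'$ and $\gamma^2=\eta-\pi_1$. A NE is admissible exactly when both players stay on their main tracks with probability one.

All data have polynomial size. A strategy on a track costs at most $2\rho^2$. Any other strategy costs at least $\Lambda/D^2-W\rho^2=3\rho^2$, so it is never a best response.

Let $\delta(t,\alpha)$ be the distance from $t$ to $\alpha\mathbb Z$. All four grids contain $0$ and $L$, so for $t\in[0,L]$ the nearest grid points lie in $[0,L]$. Suppose that player 2 is on her main track, with $\xi'=t$. Then the last term in the cost of player 1 vanishes. Her least cost is $\delta(t,B)^2+(t-\pi_1)^2$ on the main track and $\delta(t,1)^2+(t-\pi_0)^2$ on the side track. Hence a point of her main track is a best response exactly when $\xi$ is a multiple of $B$ nearest to $t$ and
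$$\delta(t,B)^2-\delta(t,1)^2\le\lambda(t).\tag{5}$$
Likewise, suppose that player 1 is on her main track, with $\xi=t$. A point of the main track of player 2 is a best response exactly when $\xi'$ is a multiple of $B+1$ nearest to $t$ and
$$\delta(t,B+1)^2-\delta(t,G)^2\le\lambda'(t).\tag{6}$$
If the opponent randomizes on her main track, the same statements hold with $t$ equal to the mean, because the variance adds only a constant to the cost.

*Every pure NE is admissible.* Suppose that player 1 is on her side track, so $\eta-\pi_1\ge1$. Since $W>2\rho^2$, the only best response of player 2 is $(L,\pi_1')$, the track point with the largest $\xi'$. At $t=L$, inequality (5) is strict: its left side is $0$, and $\lambda(L)>0$ by (4). So player 1 would return to her main track. Next, suppose that player 1 is on her main track and player 2 is on her side track. Then player 1 gains at least $W-2\rho^2>0$ by moving to her side track. Thus both players use their main tracks in a pure NE.

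*The equation.* Consider a pure profile on the main tracks of the form
$$\xi=Gu+Bv,\qquad\xi'=Gu+(B+1)v,\qquad u,v\in\mathbb Z,\quad|v|\le V.\tag{7}$$
As $V<B/2$, each of $\xi,\xi'$ is the point of its grid nearest to the other, and
$$\delta(\xi',B)=\delta(\xi,B+1)=|v|,\qquad\delta(\xi',1)=0,\qquad\delta(\xi,G)=B|v|.$$
Both $\ell(\xi)$ and $\ell(\xi')$ are within $bV/B=\frac18$ of $a+bu$. Use (4), and divide (6) by $1-B^2<0$. Conditions (5) and (6) become
$$v^2\le a+bu+\tfrac12+\varepsilon,\qquad v^2\ge a+bu-\tfrac12+\varepsilon',$$
for some $|\varepsilon|,|\varepsilon'|\le\frac14$. By integrality, the profile (7) is a NE if and only if $v^2=a+bu$.

*(From a solution to an equilibrium).* Let $(u,v)$ solve QC, so $|v|\le V$. Choose the sign of $v$ to be positive if $u=0$ and negative otherwise. Then both numbers in (7) lie in $[0,L]$, and they define a pure NE.

*(From an equilibrium to a solution).* Take an admissible NE and let $t=\mathbb E\xi'$. By (4) and (5),
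$$\delta(t,B)^2\le\tfrac14+a+bU+\tfrac58\le V.$$
So $\delta(t,B)\le V<B/2$. The multiple of $B$ nearest to $t$ is therefore unique, and player 1 plays a pure strategy $\xi$. Since $\xi$ is an integer and $B+1$ is odd, the multiple of $B+1$ nearest to $\xi$ is also unique. So player 2 plays a pure strategy as well.

Put $v=\xi'-\xi$, so that $|v|\le V$. Both $\xi$ and $Bv$ are congruent to $0$ modulo $B$ and to $-v$ modulo $B+1$. Hence the profile has the form (7), and $v^2=a+bu$. Finally, $0\le\xi\le GU$ and $B|v|<G$ give $0\le u\le U$. □

**Theorem 3** *Fix $m\ge2$ and $n,d\ge1$. Deciding the existence of a pure NE in $\mathcal G(m,n,d)$, and deciding the existence of a NE in $\mathcal G^+(n,d)$, are both:*

- *in $P$ if $d=1$ or $(n,d)=(1,2)$;*
- *$\Sigma_2^p$-complete if $n\ge2$ and $d\ge4$;*
- *$NP$-complete in all other cases.*

*Proof.* The classes grow with $n$ and $d$, and players with a single strategy can be added freely. The first item is Lemma 6. The second follows from Lemma 2 and Theorems 1 and 2(b). In every other case we have $n=1$ or $d\le3$, so Lemmas 2 and 5 give membership in $NP$. Hardness follows from Proposition 1 when $d\ge3$, and from Proposition 2 when $d=2$ and $n\ge2$. □

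**Corollary 1** *Unless $NP=\Sigma_2^p$, the existence of a pure NE is not $\Sigma_2^p$-hard on any class $\mathcal G(m,n,3)$, nor on the games of any class $\mathcal G(m,n,d)$ that have at most two variables in total.*

*Proof.* If at most one player has variables, a pure NE exists. In the remaining cases, either the degree is at most three or every player has at most one variable. Theorem 3 then places the problem in $NP$. □

## 4 Conclusions and further directions

The second-level hardness of equilibrium existence does not depend on having many variables or constraints. For pure equilibria it appears in zero-sum quartic games on a three-dimensional box, and by Corollary 1 this is where it begins among bounded polynomial games of fixed dimension. Efficient algorithms are ruled out earlier: unless $P=NP$, none exists for two players with two variables each and quadratic payoffs.

Several questions remain. Theorem 2(a) gives only a lower bound, and we do not know whether that three-variable problem belongs to $\Sigma_2^p$. Our classification for mixed equilibria covers two players; with more players, equilibrium probabilities may be irrational and the proof of Lemma 2 no longer applies. Finally, Table 1 is indexed by the largest dimension of a player. A classification of the pure problem by individual dimensions would also have to settle quadratic games in which exactly one player has more than one variable.
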